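\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\LL}{\mathscr{L}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hr}{\widehat{\rho}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Threshold-dependent models with two-sided stable jumps]{Exit Laws and Product Forms for Threshold-Dependent Ruin and Queueing Models with Two-Sided Stable Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

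\begin{abstract}
We consider a risk process and a finite-capacity queue with strictly stable input of fixed index $\alpha\in(0,2)$. The scale $\sigma$ and the positivity parameter $\rho$ are Borel functions of the current level, with $\sigma$ bounded away from $0$ and $\infty$, and $\rho$ bounded away from $0$ and $1$. There may thus be any number of thresholds, and these can be jumped in both directions. We solve the two-sided exit problem explicitly: the exit probabilities, the overshoot law and the Green function are all expressed through one probability measure, a Markov--Krein transform built from $\rho$. From this we obtain the finite-time survival probability up to constant factors. For the queue we find the stationary density. With finitely many thresholds it is $1/\sigma$ times a product of powers of the distances to the thresholds and the boundaries. The workload at an exponential epoch is reduced to an integral equation with an explicit kernel and a $2\times2$ linear system. The exit probability and the stationary law are the heavy-traffic limits of their counterparts in multi-threshold compound Poisson models with negative drifts, provided the regimes are attracted to such stable laws under a common normalization.
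\end{abstract}

\maketitle

\section{Introduction}

In this paper we show that a ruin model and a queueing model with level-dependent jumps in both directions admit explicit formulas, for any number of thresholds, when the input is strictly stable with a fixed index. Our starting point is the work of Boxma, Mandjes, Rutgers and Scheinhardt \cite{BMRS} on a Cram\'er--Lundberg model and an M/G/1-type queue that switch, at one threshold, between two compound Poisson processes with drift (CPPs). They name multiple thresholds and more general L\'evy input as directions for further work.

The analysis in \cite{BMRS} uses the absence of downward jumps, which makes every return to the threshold from above a regeneration. With jumps in both directions a threshold can be crossed repeatedly without being hit, and the finite linear systems of \cite{BMRS} turn into coupled integral equations for overshoot distributions. Our main observation is that for stable input the whole problem is a single scalar Riemann--Hilbert problem, however the skewness depends on the level.

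\subsubsection*{Models and objectives}
Fix $\alpha\in(0,2)$ and Borel functions $\sigma,\rho$ on $\RR$, and put $\hr:=1-\rho$. The following is in force throughout.

\begin{assumption}\label{ass}
For some $\varepsilon\in(0,\frac12)$ and all $y$, we have $\sigma(y)\in[\varepsilon,1/\varepsilon]$ and $\rho(y),\hr(y)\in[\varepsilon,1/\alpha]$.
\end{assumption}

The upper bound $1/\alpha$ holds for every strictly stable law. For $\alpha>1$ it implies a positive lower bound, so every skewness is allowed, including the two one-sided ones. For $\alpha\le1$ the assumption keeps the input away from the monotone cases.

At level $y$ the input is strictly $\alpha$-stable with scale $\sigma(y)$, and $\rho(y)$ is the probability that an increment of this stable process is positive. With $\Delta_sf(y):=f(y+s)-f(y)-\mathbf 1_{\{\alpha>1\}}sf'(y)$, the generator is
\begin{equation}\label{eq:gen}
\begin{split}
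\LL f(y):={}&\frac{\sigma(y)\Gamma(1+\alpha)}{\pi}\int_0^\infty\Big(\sin(\pi\alpha\rho(y))\,\Delta_sf(y)+\sin(\pi\alpha\hr(y))\,\Delta_{-s}f(y)\Big)\frac{\dd s}{s^{1+\alpha}}\\
&-\mathbf 1_{\{\alpha=1\}}\,\sigma(y)\cos(\pi\rho(y))f'(y).
\end{split}
\end{equation}
Let $K>0$ and $I:=(0,K)$.

\begin{itemize}
\item[$\circ$] In the ruin model, the net cumulative claim process is a \emph{free process}: a c\`adl\`ag process $Y$ such that $f(Y(t))-\int_0^t\LL f(Y(s))\,\dd s$ is a martingale for all $f\in C_c^\infty(\RR)$. Let $\tau$ be its exit time from $I$, and interpret $Y(\tau)\ge K$ as ruin. For $x\in I$ there is a probability measure $\mu_x$ on $[0,K]$ with
\begin{equation}\label{eq:MK}
\int\frac{\mu_x(\dd t)}{t-z}=S_x(z):=\frac1{x-z}\exp\left(\alpha\int_0^x\frac{\rho(t)}{t-z}\,\dd t-\alpha\int_x^K\frac{\hr(t)}{t-z}\,\dd t\right),\qquad \Im z>0.
\end{equation}
Theorem~\ref{thm:exit} states that
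\[
\PP_x\big(Y(\tau)\ge K\big)=\mu_x\big([0,x)\big),
\]
and expresses the overshoot law and the Green function through $\mu_x$. Theorem~\ref{thm:time} gives, up to constant factors, the probability of staying below a level until a deterministic time.

\item[$\circ$] For the queue with capacity $K$, let $\DD$ be the class of smooth $f$ on $\RR$ with $f'\in C_c^\infty(I)$. A \emph{workload process} is a c\`adl\`ag process $V$ in $[0,K]$ that spends zero time in $\{0,K\}$ and for which $f(V(t))-\int_0^t\LL f(V(s))\,\dd s$ is a martingale for all $f\in\DD$. Such $f$ are constant on each side of $I$, so jumps are truncated at the boundaries. For constant coefficients this is the usual two-sided reflection. Theorem~\ref{thm:queue} characterizes $V(T_\beta)$, where $T_\beta$ is an independent exponential time with rate $\beta$, and Theorem~\ref{thm:stat} gives the stationary density. If $0=v_0<v_1<\dots<v_{d+1}=K$ and $\rho=\rho_j$ on $(v_j,v_{j+1})$, this density is proportional to
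\begin{equation}\label{eq:product}
\frac{1}{\sigma(y)}\,y^{\alpha\rho_0-1}(K-y)^{\alpha\hr_d-1}\prod_{j=1}^d|y-v_j|^{\alpha(\rho_j-\rho_{j-1})}.
\end{equation}
\end{itemize}

Existence and uniqueness in law of both processes are proved along the way. Theorem~\ref{thm:HT} carries the ruin probability and \eqref{eq:product} over to threshold-dependent CPPs in a heavy-traffic limit.

\subsubsection*{Motivation}
Downward jumps describe lump-sum income or recoveries in a risk model, and the removal of batches of work in a queue. In the Brownian heavy-traffic regime only two moments of each input survive in the limit, and the stationary law of a multi-level queue has a closed form \cite{KMS}. With infinite variance, the balance between the two tails survives as well. A threshold policy that acts on one tail only, for instance by reinsuring claims or admitting fewer jobs, changes this balance.

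A level-dependent $\sigma$ is just a time change. A level-dependent $\rho$ has a nonlocal effect: by \eqref{eq:product}, a change of skewness at $v_j$ creates a zero or an integrable singularity of the density at $v_j$, and alters its shape in every other layer.

\subsubsection*{Related literature}
Explicit exit identities for level-dependent L\'evy models have mainly been obtained for one-sided jumps. Level-dependent drifts are treated in \cite{KL,CPRY}, and two different processes separated by one threshold in \cite{NY,BMRS}. For two-sided jumps, the model with one threshold and no boundaries is Kemperman's oscillating random walk \cite{KEM}, which is accessible by Wiener--Hopf factorization. Recurrence and passage-time moments in the heavy-tailed case are studied in \cite{RF,MPW}. Uniqueness in law for stable-like processes under continuity assumptions is proved in \cite{BAS}.

For constant $\rho$, the exit problem was solved in \cite{BGR,WID} in the symmetric case and by Rogozin \cite{ROG} in general; see \cite{PS,KP} for the Green function. The stationary workload then follows by ruin--queue duality \cite{AAGP}, which is in general unavailable for threshold models, as noted in \cite{BMRS}. We are not aware of earlier exit or stationary formulas on an interval with level-dependent $\rho$.

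Several of our tools are classical. The reduction of Abel equations to boundary value problems goes back to Carleman \cite{CAR}; for its extension to two-sided equations with H\"older coefficients, due to Sakalyuk and others, see \cite[\S30]{SKM}. That theory does not cover measurable coefficients, nor does it single out the probabilistic solution. We handle both points by combining the positivity of occupation measures with a continuation theorem of Helson and Sarason \cite{HS}; see also \cite{NN}. Representations such as \eqref{eq:MK} form the Markov--Krein correspondence \cite{KER}, whose connection with Dirichlet means is known from \cite{CR}. For $\alpha=1$ our model corresponds to the boundary trace of a planar Brownian motion with variable oblique reflection, and a conjugate-function formula for the stationary law of such planar processes appears in \cite{BCMR}.

\subsubsection*{Organization}
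Section~\ref{sec:prelim} contains a priori bounds and two analytic lemmas. In Section~\ref{sec:aux} we construct $\mu_x$ and identify the non-negative solutions of the forward equation, which is the core of the paper. Sections~\ref{sec:ruin} and~\ref{sec:queue} treat the ruin model and the queue, Section~\ref{sec:HT} the heavy-traffic limit, and Section~\ref{sec:disc} the scope of the method. The existence proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

The constants $c,C>0$ depend only on $\alpha$ and $\varepsilon$ and may change from line to line. Terms $O(\cdot)$ and $o(\cdot)$ may depend on everything that is held fixed. Statements about $I$ apply to any bounded interval by translation. They also have mirror images, because $u-Y$ is a free process with coefficients $\sigma(u-\cdot)$ and $\hr(u-\cdot)$. We identify an absolutely continuous measure with its density.

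\subsection{Martingale results}
By a cut-off argument, the martingale property of a free process extends to $f\in C_b^2(\RR)$. The condition that $V$ spends no time in $\{0,K\}$ says that $\int_0^t\mathbf 1_{\{0,K\}}(V(s))\,\dd s$ is a martingale. Both models are therefore martingale problems in the sense of \cite{EK}, and the following standard facts apply.

\begin{itemize}
\item[(F1)] Given the past at time $t$, the future of a solution is almost surely a solution started from the current state. If the one-dimensional distributions of solutions are determined by the initial state, then solutions are unique in law and strong Markov \cite[Theorem 4.4.2]{EK}.
\item[(F2)] Solutions are quasi-left-continuous \cite[Theorem 4.3.12]{EK}.
\item[(F3)] Let $Z_n$ be c\`adl\`ag processes satisfying the compact containment condition. Suppose that for each $f$ in an algebra that is dense in $C_b$ for locally uniform convergence, $f(Z_n(t))-\int_0^tg_n(Z_n(s))\,\dd s$ is a martingale for all large $n$, with $g_n$ uniformly bounded. Then $(Z_n)$ is tight in the Skorokhod space \cite[Theorems 3.9.1 and 3.9.4]{EK}.
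\end{itemize}

Put $\gamma:=\alpha(1-\varepsilon/2)$. Evaluating the beta integrals in \eqref{eq:gen} gives the known formula for powers (cf.\ \cite[Chapter 5]{KP}): for $\eta\ge0$ and $y>-\eta$,
\begin{equation}\label{eq:power}
\begin{split}
\LL\big[(\cdot+\eta)_+^\gamma\big](y)&=\frac{\sigma(y)}{\pi}\,\Gamma(1+\gamma)\Gamma(\alpha-\gamma)\sin\big(\pi(\gamma-\alpha\hr(y))\big)\,(y+\eta)^{\gamma-\alpha}\\
&\ge c\,(y+\eta)^{\gamma-\alpha}.
\end{split}
\end{equation}
The inequality holds because $\gamma-\alpha\hr=\alpha\rho-\alpha\varepsilon/2$ lies in $[\alpha\varepsilon/2,\,1-\alpha\varepsilon/2]$.

\begin{lemma}\label{lem:apriori}
Let $Y$ be any free process started at $x$.
\begin{itemize}
\item[(i)] The probability that $Y$ leaves $(x-r,x+r)$ by time $t$ is at most $Ctr^{-\alpha}$.
\item[(ii)] If $x\in I$, then $\tau<\infty$ almost surely and
\begin{equation}\label{eq:barrier}
x^\gamma+\EE_x\int_0^\tau Y(t)^{\gamma-\alpha}\,\dd t\le CK^\gamma\,\PP_x\big(Y(\tau)\ge K\big).
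\end{equation}
In particular, $\EE_x\tau\le CK^\alpha\,\PP_x(Y(\tau)\ge K)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), apply optional stopping to $f=\phi((\cdot-x)/r)$, where $\phi\ge0$ is smooth, $\phi(0)=0$, and $\phi=1$ outside $(-1,1)$. By scaling, $|\LL f|\le Cr^{-\alpha}$.

For (ii), let $0<\eta\le K$, $L\ge4$ and $b(y):=\min\{(y+\eta)_+,LK\}^\gamma$. On $[0,K]$ the truncation changes \eqref{eq:power} by at most $C(LK)^{\gamma-\alpha}$. Hence $\LL b(y)\ge c(y+\eta)^{\gamma-\alpha}$ there if $L=L(\alpha,\varepsilon)$ is large. The function $b$ is bounded, uniformly continuous and smooth near $[0,K]$, so Dynkin's formula extends to it by mollification:
\[
b(x)+c\,\EE_x\int_0^{\tau\wedge t}(Y(s)+\eta)^{\gamma-\alpha}\,\dd s\le\EE_x\,b(Y(\tau\wedge t)).
\]
This shows that $\EE_x\tau<\infty$. Now let $t\to\infty$ and then $\eta\downarrow0$.
\end{proof}

\subsection{Analytic set-up}
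Let $\HH$ be the upper half-plane. Powers are principal unless stated otherwise. The L\'evy--Khintchine formula for \eqref{eq:gen} reads
\begin{equation}\label{eq:symbol}
\LL[e^{i\xi\,\cdot}](y)=-\sigma(y)\,e^{-i\pi\alpha\rho(y)}\,(i\xi)^\alpha e^{i\xi y},\qquad\xi>0.
\end{equation}
By Assumption~\ref{ass}, the numbers $e^{-i\pi\alpha\rho(y)}$ lie in a closed convex sector $\Sigma$ with vertex $0$ and opening $\pi\kappa$, where
\[
\kappa:=\min\{2-\alpha,\ \alpha(1-2\varepsilon)\}<\min\{1,\alpha\}.
\]

Let $D\subset\HH$ be a half-disc whose open diameter $J$ lies on $\RR$. The Hardy space $H^1(D)$ consists of the analytic $F$ for which $|F|$ has a harmonic majorant. For such $F$, the functions $F(\cdot+i\eta)$ converge as $\eta\downarrow0$, almost everywhere and in $L^1_{\rm loc}(J)$. If the limit is real, then $F$ continues across $J$ by reflection. We refer to \cite[Chapter II]{GAR} for Hardy spaces. Part (ii) of the next lemma is the continuation theorem of \cite{HS}.

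\begin{lemma}\label{lem:hardy}
{\rm(i)} An analytic function on $D$ whose values stay within bounded distance of a sector of opening less than $\pi$ belongs to $H^1(D)$.

{\rm(ii)} If $F_1,F_2\in H^1(D)$ and $F_1F_2\ge0$ almost everywhere on $J$, then $F_1F_2$ continues analytically across $J$.
\end{lemma}

\begin{proof}
In (i), after a rotation, $|F|\le a\,\Re F+b$ for some constants $a,b$. In (ii), we may assume $F_1F_2\not\equiv0$. Map $D$ conformally onto the unit disc. The product lies in $H^{1/2}$, so it equals $BF^2$ with $B$ a Blaschke product and $F\in H^1$. On $J$ we have $BF^2=|F|^2$, that is, $BF=\overline F$. The $H^1$ functions $F+BF$ and $i(F-BF)$ are then real on $J$ and continue across it. Hence so does $F\cdot BF$.
\end{proof}

Our test functions are translates of
\[
k(z):=\frac{\Gamma(1-\alpha)}{2\pi i}\,z^{\alpha-1}\quad(\alpha\ne1),\qquad k(z):=-\frac{\log z}{2\pi i}\quad(\alpha=1).
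\]
Let $k_+$ be the branch with $\arg z\in(-\pi,\pi)$, which is analytic across the positive half-line. Let $k_-$ be the branch with $\arg z\in(-2\pi,0)$, which is analytic across the negative half-line. In the lower half-plane they agree and we write $k$. Euler's reflection formula gives
\begin{equation}\label{eq:mono}
k_-(z)-k_+(z)=\frac{(-z)^{\alpha-1}}{\Gamma(\alpha)},\qquad z\in\HH.
\end{equation}

\begin{lemma}\label{lem:kernel}
For $\Im z<0$ and $y\in\RR$,
\[
\LL[k(z-\cdot)](y)=\frac{\sigma(y)\,e^{-i\pi\alpha\rho(y)}}{2\pi i\,(y-z)}.
\]
\end{lemma}

\begin{proof}
We have
\[
k(z-y)-k(z)=\frac1{2\pi}\int_0^\infty e^{-i\xi z}\big(e^{i\xi y}-1\big)(i\xi)^{-\alpha}\,\dd\xi,
\]
since both sides vanish at $y=0$ and have $y$-derivative $\Gamma(2-\alpha)(z-y)^{\alpha-2}/(2\pi i)$. For $f=e^{i\xi\,\cdot}$, the absolute value of the integrand in \eqref{eq:gen} integrates to at most $C\xi^\alpha$. By Fubini's theorem we may thus apply \eqref{eq:symbol} under the integral sign. It remains to use $\int_0^\infty e^{i\xi(y-z)}\dd\xi=i/(y-z)$.
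\end{proof}

\section{Auxiliary objects for stable jumps}\label{sec:aux}

\subsection{The measure \texorpdfstring{$\mu_x$}{mu}}
For $z\in\HH$ and almost every $y\in\RR$, define
\begin{equation}\label{eq:Mw}
\begin{split}
M(z)&:=(K-z)^{-\alpha}\exp\left(\alpha\int_0^K\frac{\rho(t)}{t-z}\,\dd t\right),\\
w(y)&:=|K-y|^{-\alpha}\exp\left(\alpha\,\mathrm{p.v.}\!\int_0^K\frac{\rho(t)}{t-y}\,\dd t\right).
\end{split}
\end{equation}
Let $A$ be equal to $0$, $\alpha\rho$ and $\alpha$ on $(-\infty,0]$, $I$ and $[K,\infty)$, respectively. Then $\arg M$ is the Poisson integral of $\pi A$, and
\begin{equation}\label{eq:Mbdry}
M(y+i0)=w(y)\,e^{i\pi A(y)}\quad\text{a.e.},\qquad S_x(z)=(x-z)^{\alpha-1}M(z).
\end{equation}

\begin{lemma}\label{lem:mu}
For $x\in I$ there is a unique probability measure $\mu_x$ on $[0,K]$ satisfying \eqref{eq:MK}, and $\mu_x(\{x\})=0$. Moreover, $M\in H^1(D)$ for every small half-disc $D$ centered at a point of $I$, and $M(v+i\eta)=O(1/\eta)$ as $\eta\downarrow0$ for every $v\in\RR$.
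\end{lemma}

\begin{proof}
The argument of $S_x$ is the Poisson integral of the function that equals $0$, $\pi\alpha\rho$, $\pi(1-\alpha\hr)$ and $\pi$ on the four intervals determined by $0$, $x$ and $K$. These values lie in $[0,\pi]$, so $S_x$ maps $\HH$ into itself. It is also analytic off $[0,K]$, real on $\RR\setminus[0,K]$, and asymptotic to $-1/z$. The Nevanlinna representation gives $\mu_x$. In particular $|S_x(z)|\le1/\Im z$, and choosing $x\ne v$ in \eqref{eq:Mbdry} gives the bound on $M(v+i\eta)$.

The oscillation of $\alpha\rho$ is at most $\kappa<1$. Near a point of $I$, therefore, $\arg M$ stays in an interval of length less than $\pi$, and Lemma~\ref{lem:hardy}(i) applies. The same bound on the oscillation gives
\[
\log|M(x+i\eta)|=\int_0^K\frac{\alpha\rho(t)\,(t-x)}{(t-x)^2+\eta^2}\,\dd t+O(1)\le\kappa\log\frac1\eta+O(1).
\]
Hence $\mu_x(\{x\})\le\eta|S_x(x+i\eta)|=O(\eta^{\alpha-\kappa})$, which tends to zero.
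\end{proof}

By Stieltjes inversion, $\mu_x$ has density $\pi^{-1}|x-t|^{\alpha-1}w(t)\sin(\pi\alpha\rho(t))$ on $(0,x)$, and the same with $\hr$ in place of $\rho$ on $(x,K)$. It may have atoms at $0$ and $K$. We define
\begin{equation}\label{eq:hq}
h(x):=\mu_x\big([0,x)\big),\qquad q_x(y):=\frac1{w(y)}\int_{\{t:\,(t-x)(y-x)<0\}}\frac{\mu_x(\dd t)}{|y-t|},
\end{equation}
so that the integral runs over the side of $x$ opposite to $y$. For $y\in I$ we also put
\begin{equation}\label{eq:Ge}
\begin{gathered}
G(x,y):=\frac{q_x(y)}{\Gamma(\alpha)\sigma(y)},\\
e_0(y):=\frac1{\Gamma(\alpha)\sigma(y)w(y)\,y},\qquad e_K(y):=\frac1{\Gamma(\alpha)\sigma(y)w(y)\,(K-y)}.
\end{gathered}
\end{equation}

\subsection{Non-negative solutions of the forward equation}
Let $m$ be a finite non-negative measure on $I$, let $x\in I$ and $\lambda\in\{0,1\}$, and put
\[
\Lambda f:=\int_I\LL f\,\dd m+\lambda f(x).
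\]
This is a real distribution. Outside $[0,K]$ it has a smooth density, which is $O(|s|^{-1-\alpha})$ at infinity. It acts, by the same formula, on every $f$ that is smooth near $[0,K]$ and integrable against $(1+|s|)^{-1-\alpha}$. If $\Lambda$ vanishes on $I$, it splits as $\Lambda_0+\Lambda_K$, with supports in $(-\infty,0]$ and $[K,\infty)$. Below, $s_+^{\alpha-1}$ means $s^{\alpha-1}\mathbf 1_{\{s>0\}}$.

\begin{proposition}\label{prop:main}
Suppose that $\Lambda f=0$ for all $f\in C_c^\infty(I)$. Then there are $c_0,c_K\in\RR$ such that
\begin{equation}\label{eq:m}
m=\lambda G(x,\cdot)+c_0e_0+c_Ke_K,\qquad\Lambda_K1=\lambda h(x)+c_0-c_K,
\end{equation}
and
\begin{equation}\label{eq:ext}
\lambda q_x(y)+\frac1{w(y)}\Big(\frac{c_0}y+\frac{c_K}{K-y}\Big)=
\begin{cases}\Lambda_0\big[(\cdot-y)_+^{\alpha-1}\big],&y<0,\\[2pt] \Lambda_K\big[(y-\cdot)_+^{\alpha-1}\big],&y>K.\end{cases}
\end{equation}
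If $\Lambda$ is a non-negative measure near $0$ and near $K$, then $c_0=c_K=0$.
\end{proposition}

\begin{proof}
\emph{Step 1: transforms.} Let $\nu:=\sigma e^{-i\pi\alpha\rho}m$, a complex measure with values in $\Sigma$. Put
\[
F(z):=\frac1{2\pi i}\int\frac{\nu(\dd y)}{y-z},\qquad F_0(z):=\Lambda_0[k_+(z-\cdot)],\qquad F_K(z):=\Lambda_K[k_-(z-\cdot)].
\]
These functions are analytic off $[0,K]$, $(-\infty,0]$ and $[K,\infty)$, respectively. For non-real $z$ define
\[
N_\pm(z):=F(z)+\lambda k_\pm(z-x)-F_0(z)-F_K(z).
\]
By Lemma~\ref{lem:kernel} and the definition of $\Lambda$,
\begin{equation}\label{eq:lower}
N_\pm(z)=0\qquad\text{for }\Im z<0.
\end{equation}
On $\HH$ put $Q_\pm:=\Gamma(\alpha)N_\pm M$. By \eqref{eq:mono} and \eqref{eq:Mbdry},
\begin{equation}\label{eq:split}
Q_--Q_+=\lambda S_x.
\end{equation}

\emph{Step 2: boundary values inside $I$.} In a disc around a point of $(0,x)$ we have $N_-=F+g$ with $g$ analytic. For $z$ in the upper half of this disc, \eqref{eq:lower} gives
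\[
N_-(z)=\big(F(z)-F(\bar z)\big)+\big(g(z)-g(\bar z)\big).
\]
The first term is the Poisson integral of $\nu$, so it lies in $\Sigma$. On a smaller disc the second term is $O(\Im z)$. By Lemma~\ref{lem:hardy}(i), $N_-$ is locally in $H^1$. As $\eta\downarrow0$, the functions $N_-(\cdot+i\eta)$ thus converge in $L^1_{\rm loc}$, and they converge weakly to $\nu$. It follows that $m$ has a density on $(0,x)$, and by \eqref{eq:Mbdry},
\begin{equation}\label{eq:inside}
Q_-(y+i0)=\Gamma(\alpha)\sigma(y)w(y)m(y)\ge0\qquad\text{for a.e. }y\in(0,x).
\end{equation}
By Lemmas~\ref{lem:hardy}(ii) and~\ref{lem:mu}, $Q_-$ continues analytically across $(0,x)$. The same statements hold for $Q_+$ on $(x,K)$.

\emph{Step 3: boundary values outside $I$.} By \eqref{eq:lower}, $N_\pm(y+i0)$ is the jump of $N_\pm$ across the real axis. For $y<0$ the only term of $N_-$ that jumps is $F_0$. For $y>K$ the only term of $N_+$ that jumps is $F_K$. From \eqref{eq:mono} we obtain
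\begin{equation}\label{eq:outside}
\begin{aligned}
\Gamma(\alpha)N_-(y+i0)&=\Lambda_0\big[(\cdot-y)_+^{\alpha-1}\big],&&y<0,\\
\Gamma(\alpha)N_+(y+i0)&=e^{-i\pi\alpha}\,\Lambda_K\big[(y-\cdot)_+^{\alpha-1}\big],&&y>K.
\end{aligned}
\end{equation}
The limits are locally uniform, because $\Lambda$ has a smooth density near $y$ and the singularity of $k$ is integrable. By \eqref{eq:Mbdry}, $Q_-$ is real on $(-\infty,0)$ and $Q_+$ is real on $(K,\infty)$. Both continue across these half-lines by reflection.

\emph{Step 4: a rational function.} Since $\mu_x(\{x\})=0$, identity \eqref{eq:split} allows us to define
\begin{equation}\label{eq:R}
R(z):=Q_-(z)-\lambda\int_{(x,K]}\frac{\mu_x(\dd t)}{t-z}=Q_+(z)-\lambda\int_{[0,x)}\frac{\mu_x(\dd t)}{z-t},\qquad z\in\HH.
\end{equation}
Use the first expression to the left of $x$ and the second to the right. By Steps 2 and 3, $R$ extends analytically to $\mathbb C\setminus\{0,x,K\}$, with $R(\bar z)=\overline{R(z)}$.

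For smooth $f$, both $|\Lambda_0f|$ and $|\Lambda_Kf|$ are bounded by a multiple of
\[
\|f\|_{C^2[-1,K+1]}+\int|f(s)|(1+|s|)^{-1-\alpha}\,\dd s.
\]
Together with $|S_x(z)|\le1/\Im z$, this bounds $|R(z)|$ by a fixed power of $2+|z|+|\Im z|^{-1}$. Let $r(z):=\min\{1,|z|,|z-x|,|z-K|\}$. Averaging the subharmonic function $\log|R|$ over the disc of radius $r(z)/2$ around $z$, we see that $|R(z)|$ is also bounded by a power of $2+|z|+1/r(z)$. Hence $R$ is rational. As $\eta\to\infty$, the same bound on $\Lambda_0$ and $\Lambda_K$ gives $N_\pm(i\eta)=o(\eta^\alpha)$, while $M(i\eta)=O(\eta^{-\alpha})$. Thus $R(\infty)=0$.

\emph{Step 5: the poles.} Let $\eta\downarrow0$. For every real $v$ we have $2\pi\eta|F(v\pm i\eta)|\to|\nu(\{v\})|$. At $v=0$ and $v=K$ this limit is zero, since $m$ lives on $I$. At $v=x$, \eqref{eq:lower} gives $F(x-i\eta)=o(1/\eta)$, so $m(\{x\})=0$ too.

Next, \eqref{eq:lower} shows that $F_0(-i\eta)$ and $F_K(K-i\eta)$ are $o(1/\eta)$. Each branch $k_\pm$ has the form $a+b\phi$ with constants $a,b$ and $\phi(\bar z)=\overline{\phi(z)}$. Since $\Lambda$ is real, $F_0(i\eta)$ and $F_K(K+i\eta)$ are therefore $o(1/\eta)$ as well. We conclude that $N_\pm(v+i\eta)=o(1/\eta)$ for $v\in\{0,x,K\}$. By Lemma~\ref{lem:mu}, $R(v+i\eta)=o(\eta^{-2})$, so all poles are simple.

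For real $y$ near $x$, on either side, \eqref{eq:inside} and its analog for $Q_+$ give
\[
R(y)\ge-\lambda\int_{\{t:\,(t-x)(y-x)<0\}}\frac{\mu_x(\dd t)}{|y-t|}.
\]
By dominated convergence the right-hand side is $o(1/|y-x|)$ as $y\to x$. A simple pole changes sign, so there is none at $x$. Hence $R(z)=c_0/z+c_K/(K-z)$ with $c_0,c_K$ real.

\emph{Step 6: conclusion.} Substituting this into \eqref{eq:R}, and using \eqref{eq:inside} and \eqref{eq:outside}, gives the formula for $m$ and \eqref{eq:ext}. Multiply \eqref{eq:ext} by $y^{1-\alpha}$ and let $y\to\infty$. Since $w(y)\sim y^{-\alpha}$, we obtain the formula for $\Lambda_K1$.

If $\Lambda$ is non-negative near $0$, then $Q_-\ge0$ on both sides of $0$, by \eqref{eq:inside} and \eqref{eq:outside}. As $Q_--R$ is analytic at $0$, this forces $c_0=0$. Likewise $c_K=0$.
\end{proof}

\section{Threshold-based ruin model}\label{sec:ruin}

\subsection{Exit from an interval}
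We write $Gf(x):=\int_IG(x,y)f(y)\,\dd y$ for bounded Borel $f$.

\begin{theorem}\label{thm:exit}
Under Assumption~\ref{ass}, for every initial state there is a free process. It is unique in law and strong Markov. For $x\in I$, with $h$, $q_x$ and $G$ as in \eqref{eq:hq}--\eqref{eq:Ge},
\begin{equation}\label{eq:exit}
\PP_x\big(Y(\tau)\ge K\big)=h(x),\qquad\EE_x\int_0^\tau f(Y(t))\,\dd t=Gf(x).
\end{equation}
The law of $Y(\tau)$ is determined by
\begin{align*}
\EE_x\big[(y-Y(\tau))^{\alpha-1};\,K\le Y(\tau)<y\big]&=q_x(y),\qquad y>K,\\
\EE_x\big[(Y(\tau)-y)^{\alpha-1};\,y<Y(\tau)\le0\big]&=q_x(y),\qquad y<0.
\end{align*}
\end{theorem}

\begin{proof}
Existence is proved in Appendix~\ref{app:free}. Let $Y$ be any free process started at $x\in I$, and let $m$ be its expected occupation measure up to $\tau$. This measure is finite by Lemma~\ref{lem:apriori}. With $\lambda=1$, Dynkin's formula says that $\Lambda$ is the law of $Y(\tau)$. Proposition~\ref{prop:main} applies with $c_0=c_K=0$ and gives all four formulas. The last two determine the law of $Y(\tau)$ because fractional integration is injective.

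For uniqueness, put $G_\beta f(x):=\EE_x\int_0^\tau e^{-\beta t}f(Y(t))\,\dd t$. By (F1) and \eqref{eq:exit}, on $\{t<\tau\}$ the conditional mean of $\int_t^\tau f(Y(s))\,\dd s$ is $Gf(Y(t))$. Integrating against $\beta e^{-\beta t}\dd t$ gives
\begin{equation}\label{eq:res}
G_\beta(f+\beta Gf)(x)=Gf(x).
\end{equation}
In the supremum norm $\|G\|\le CK^\alpha$, so \eqref{eq:res} determines $G_\beta f(x)$ for small $\beta$. By uniqueness of Laplace transforms and right-continuity, it determines $\EE_x[f(Y(t));\,t<\tau]$ for all $t$ and bounded continuous $f$. Letting the interval increase to $\RR$ determines the law of $Y(t)$, and (F1) completes the proof.
\end{proof}

By the resolvent equation, $(\Id+\beta G)^{-1}=\Id-\beta G_\beta$ for every $\beta>0$. Let $h_+(x)$ and $h_-(x)$ be the probabilities of leaving $I$ before $T_\beta$ at the top and at the bottom. The Markov property at $T_\beta$ gives
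\begin{equation}\label{eq:hpm}
h_+=(\Id-\beta G_\beta)h,\qquad h_-=(\Id-\beta G_\beta)(1-h).
\end{equation}
Thus the probability $h_+$ of ruin before an exponential epoch is the unique bounded solution of $h_++\beta Gh_+=h$, an equation with explicit data.

\subsection{Finitely many thresholds}
Let $0=v_0<\dots<v_{d+1}=K$ and $\rho=\rho_j$ on $(v_j,v_{j+1})$. Put $\rho_{-1}:=0$, $\rho_{d+1}:=1$ and $\theta_j:=\alpha(\rho_j-\rho_{j-1})$. Then $\theta_0+\dots+\theta_{d+1}=\alpha$, and \eqref{eq:Mw} becomes
\begin{equation}\label{eq:SC}
M(z)=\prod_{j=0}^{d+1}(v_j-z)^{-\theta_j},\qquad w(y)=\prod_{j=0}^{d+1}|v_j-y|^{-\theta_j}.
\end{equation}

\begin{corollary}\label{cor:thresholds}
In this setting, for $x\in I$,
\begin{equation}\label{eq:GP}
h(x)=\frac12-\frac1\pi\int_0^\infty\Im\prod_{j=0}^{d+1}\big(1-is(v_j-x)\big)^{-\theta_j}\,\frac{\dd s}s.
\end{equation}
\begin{itemize}
\item[(i)] If $\rho_0<\dots<\rho_d$, then $h(x)=\PP(\sum_jv_jD_j\le x)$, where $(D_0,\dots,D_{d+1})$ has the Dirichlet distribution with parameters $\theta_0,\dots,\theta_{d+1}$.
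\item[(ii)] If $d=1$, then $h(v_1)=\PP(B\le v_1/K)$ with $B\sim\mathrm{Beta}(\alpha\hr_1,\alpha\rho_0)$, whatever the order of $\rho_0$ and $\rho_1$.
\end{itemize}
\end{corollary}

\begin{proof}
Since $\mu_x(\{x\})=0$, Fubini's theorem gives $\int_0^\infty\Re S_x(x+ir)\,\dd r=\frac\pi2(1-2h(x))$. By \eqref{eq:SC},
\[
S_x(x+ir)=\frac ir\prod_j\big(1+i(v_j-x)/r\big)^{-\theta_j}.
\]
The substitution $s=1/r$ gives \eqref{eq:GP}.

Suppose that $\theta_j>0$ whenever $v_j\ne x$. The product in \eqref{eq:GP} is then the characteristic function of $\sum_{j:\,v_j\ne x}(v_j-x)X_j$, for independent standard gamma variables $X_j$ of shape $\theta_j$. By Fourier inversion, $h(x)$ is the probability that this sum is negative. Dividing by the sum of the gamma variables gives (i) and (ii).
\end{proof}

For $d=0$, part (i) is Rogozin's beta law \cite{ROG}. For a second check, let $\alpha>1$ and $\rho\equiv1/\alpha$, so that there are no upward jumps. The restriction of $\mu_x$ to $[0,x)$ is then an atom of size $(x/K)^{\alpha-1}$ at $0$, which is the usual ratio of scale functions.

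\subsection{Ruin before a deterministic time}
We now remove the lower boundary. Let $\tau_u:=\inf\{t:Y(t)\ge u\}$.

\begin{theorem}\label{thm:time}
Under Assumption~\ref{ass}, for all $x<u$ and $t\ge(u-x)^\alpha$,
\[
c\le\PP_x(\tau_u>t)\,\exp\left(\alpha\int_{u-x}^{t^{1/\alpha}}\frac{\rho(u-s)}s\,\dd s\right)\le C,
\]
where $c,C>0$ depend only on $\alpha$ and $\varepsilon$.
\end{theorem}

\begin{proof}
We pass to the mirror image $u-Y$. So let $x>0$ and $t\ge x^\alpha$, and let $\tau^-$ be the entrance time of $(-\infty,0]$. We must compare $\PP_x(\tau^->t)$ with $\exp(-\alpha\int_x^{t^{1/\alpha}}\hr(s)s^{-1}\dd s)$.

We show the dependence on $K$ by a superscript. For $K\ge2x$, \eqref{eq:MK} gives $S_x^K=g\,S_x^{2x}$, where
\[
g(z):=\exp\left(-\alpha\int_{2x}^K\frac{\hr(s)}{s-z}\,\dd s\right).
\]
This function is analytic and real on $(-\infty,2x)$. By Stieltjes inversion, $\mu_x^K=g\,\mu_x^{2x}$ on $[0,x]$. For $z\in[0,x]$ we have $0\le\int_{2x}^\infty((s-z)^{-1}-s^{-1})\,\dd s\le\log2$. Since $\alpha\hr\le1$, it follows that $g(0)/2\le g(z)\le g(0)$. Moreover, $h^{2x}(x)\ge c$ by \eqref{eq:barrier}. Therefore
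\begin{equation}\label{eq:hK}
c\,g(0)\le h^K(x)\le g(0).
\end{equation}

Take $K=Lt^{1/\alpha}$, with $L=L(\alpha,\varepsilon)\ge2$ so large that $\PP_y(\tau^->t)\ge\frac12$ for all $y\ge K$. This is possible by Lemma~\ref{lem:apriori}(i). The strong Markov property, Markov's inequality and Lemma~\ref{lem:apriori}(ii) give
\[
\tfrac12h^K(x)\le\PP_x(\tau^->t)\le h^K(x)+t^{-1}\EE_x\tau\le C\,h^K(x).
\]
Now use \eqref{eq:hK}. Replacing the range $(2x,K)$ by $(x,t^{1/\alpha})$ changes $g(0)$ by a factor between $c$ and $C$.
\end{proof}

For constant $\rho$ this is the classical order $(u-x)^{\alpha\rho}t^{-\rho}$. In general ruin is certain, and the decay exponent up to time $t$ is the average of $\rho$ over the distances to $u$ between $u-x$ and $t^{1/\alpha}$, taken on a logarithmic scale.

\section{Threshold-based queueing}\label{sec:queue}

Kernels act on functions to their right and on measures to their left, and $\langle H,f\rangle:=\int f\,\dd H$. For $x\in\{0,K\}$ we put $G(x,\cdot)=G_\beta(x,\cdot)=0$. We also set $h(0)=0$ and $h(K)=1$, and use \eqref{eq:hpm} on all of $[0,K]$.

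\subsection{Decomposition}
The functions $e_0$ and $e_K$ describe the excursions from the two boundaries.

\begin{lemma}\label{lem:entrance}
The integrals of $e_0$ and $e_K$ are at most $CK^\alpha$. In $L^1(I)$ we have $G(x,\cdot)/h(x)\to e_0$ as $x\downarrow0$, and $G(x,\cdot)/(1-h(x))\to e_K$ as $x\uparrow K$. Furthermore, $\beta\langle e_0,h_+\rangle\le1$ and $\beta\langle e_K,h_-\rangle\le1$.
\end{lemma}

\begin{proof}
By \eqref{eq:barrier}, $h>0$ on $I$. For $y>x$, \eqref{eq:hq} gives
\[
e_0(y)\le\frac{G(x,y)}{h(x)}\le\frac y{y-x}\,e_0(y).
\]
The first inequality and Lemma~\ref{lem:apriori}(ii) bound the integral of $e_0$. On $(2x,K)$ the ratio is dominated by $2e_0$. Its integral over $(0,2x)$ is $O(x^{\alpha-\gamma})$ by \eqref{eq:barrier}. This proves the convergence. Finally, $\beta Gh_+=h-h_+\le h$; divide by $h(x)$ and let $x\downarrow0$. The statements at $K$ follow in the same way.
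\end{proof}

\begin{theorem}\label{thm:queue}
Under Assumption~\ref{ass}, for every $x\in[0,K]$ there is a workload process started at $x$. It is unique in law and strong Markov. For $\beta>0$,
\begin{equation}\label{eq:transient}
\PP_x\big(V(T_\beta)\in\cdot\,\big)=\beta\big(G(x,\cdot)+c_0e_0+c_Ke_K\big)(\Id+\beta G)^{-1},
\end{equation}
where $(c_0,c_K)$ is the unique solution of
\begin{equation}\label{eq:system}
\begin{pmatrix}1+\beta\langle e_0,h_-\rangle&-1+\beta\langle e_K,h_-\rangle\\ -1+\beta\langle e_0,h_+\rangle&1+\beta\langle e_K,h_+\rangle\end{pmatrix}
\begin{pmatrix}c_0\\c_K\end{pmatrix}=\begin{pmatrix}h_-(x)\\h_+(x)\end{pmatrix}.
\end{equation}
\end{theorem}

\begin{proof}
Existence is proved in Appendix~\ref{app:work}. Let $V$ be any workload process started at $x$, and let $\beta U$ be the law of $V(T_\beta)$. The measure $U$ lives on $I$. We first show that the finite measure
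\begin{equation}\label{eq:H}
H:=U(\Id+\beta G)-G(x,\cdot)
\end{equation}
is non-negative. This is clear if $x\in\{0,K\}$.

Otherwise, take $\eta$ so small that $x\in I_\eta:=(\eta,K-\eta)$. Let $\tau^\eta$ be the exit time of $V$ from $I_\eta$, and let $G^\eta$ be the kernel \eqref{eq:Ge} for that interval. Choose $f\in C_c^\infty(I)$ with $-1\le f\le0$ and $f=-1$ near the closure of $I_\eta$. Counting only the jumps of size greater than $K$, we find $\LL f\ge cK^{-\alpha}$ on $I_\eta$. Hence $\EE_x\tau^\eta<\infty$.

Apply Proposition~\ref{prop:main} on $I_\eta$, with $\lambda=1$, to the occupation measure of $V$ up to $\tau^\eta$. On $I$, the distribution $\Lambda$ agrees with the law of $V(\tau^\eta)$, so it is non-negative near both ends of $I_\eta$. The occupation measure is therefore $G^\eta(x,\cdot)$. Arguing as for \eqref{eq:res}, we get, for bounded $f\ge0$,
\[
\langle U,f+\beta G^\eta f\rangle\ge\EE_x\int_0^{\tau^\eta}e^{-\beta t}(f+\beta G^\eta f)(V(t))\,\dd t=G^\eta f(x).
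\]
By (F2), the exit times of the free process from $I_\eta$ increase to $\tau$ as $\eta\downarrow0$. Hence $G^\eta f\uparrow Gf$ by Theorem~\ref{thm:exit}, and $H\ge0$.

Now let $f\in\DD$. The martingale property of $V$ gives $\langle U,\LL f\rangle=\beta\langle U,f\rangle-f(x)$. Theorem~\ref{thm:exit} and Dynkin's formula give $G\LL f=f(0)+(f(K)-f(0))h-f$ on $[0,K]$. Consequently,
\[
\langle H,\LL f\rangle=\big(f(K)-f(0)\big)\big(\beta\langle U,h\rangle-h(x)\big).
\]
Proposition~\ref{prop:main}, with $m=H$ and $\lambda=0$, yields
\begin{equation}\label{eq:flux}
H=c_0e_0+c_Ke_K,\qquad c_0-c_K=\beta\langle U,h\rangle-h(x).
\end{equation}
This proves \eqref{eq:transient}, which we may write as $U=G_\beta(x,\cdot)+H(\Id-\beta G_\beta)$. By \eqref{eq:hpm}, the second identity in \eqref{eq:flux} becomes
\[
c_0-c_K=\beta\langle H,h_+\rangle-h_+(x).
\]
Since $\beta\langle U,1\rangle=1$, we may replace $h$ by $1-h$ to get $c_K-c_0=\beta\langle H,h_-\rangle-h_-(x)$. These two equations are \eqref{eq:system}.

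The diagonal entries of the matrix exceed $1$, and by Lemma~\ref{lem:entrance} the other two lie in $[-1,0]$. The matrix is thus invertible. So $U$ is determined for every $\beta$, and uniqueness follows from (F1).
\end{proof}

\subsection{Stationary distribution}

\begin{theorem}\label{thm:stat}
Under Assumption~\ref{ass}, the workload process has exactly one stationary distribution $p_\infty$. Its density on $I$ is proportional to
\[
\frac{(K-y)^{\alpha-1}}{\sigma(y)\,y}\,\exp\left(\alpha\,\mathrm{p.v.}\!\int_0^K\frac{\rho(t)}{y-t}\,\dd t\right).
\]
With finitely many thresholds this is \eqref{eq:product}. For all $x\in[0,K]$ and $\beta>0$, in the total variation norm,
\begin{equation}\label{eq:TV}
\big\|\PP_x(V(T_\beta)\in\cdot\,)-p_\infty\big\|\le C\beta K^\alpha.
\end{equation}
\end{theorem}

\begin{proof}
The displayed function is a multiple of $e_0+e_K$, so it is integrable. Let $p_\infty$ be its normalization. The form \eqref{eq:product} follows from \eqref{eq:SC}. By \eqref{eq:H} and \eqref{eq:flux},
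\[
\beta U=\beta c_0(e_0+e_K)+\beta\big((c_K-c_0)e_K+G(x,\cdot)-\beta UG\big),\qquad|c_K-c_0|\le1.
\]
The first term is a multiple of $p_\infty$, and the second has norm at most $C\beta K^\alpha$. Comparing total masses gives \eqref{eq:TV}.

The laws of $V(T_\beta)$ and $V(T_\beta+t)$ differ by at most $2\beta t$ in norm. Letting $\beta\downarrow0$ in \eqref{eq:TV} therefore shows that $p_\infty$ is stationary. Integrating \eqref{eq:TV} against any stationary law shows that there is no other.
\end{proof}

For constant coefficients, $V/K$ has the $\mathrm{Beta}(\alpha\rho,\alpha\hr)$ law in equilibrium. This agrees with the duality relation $p_\infty([y,K])=h(K-y)$ for L\'evy input \cite{AAGP}.

\section{Compound Poisson models in heavy traffic}\label{sec:HT}

We return to models of the type studied in \cite{BMRS}, now with several thresholds and jumps of either sign. Let $Y_0,\dots,Y_d$ be CPPs with strictly negative drift parameters.

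\begin{assumption}\label{ass:HT}
There is one sequence $b_n\to\infty$ such that, for each $j$, the process $Y_j(b_n\,\cdot)/n$ converges in law to the strictly $\alpha$-stable process with parameters $\sigma_j>0$ and $\rho_j\in(0,1)$.
\end{assumption}

For $\alpha>1$ this forces every regime to have mean zero. Fix $0=v_0<\dots<v_{d+1}=K$. Let layer $j$ be $(v_j,v_{j+1}]$, with the first and last layers extended to half-lines, and let $(\sigma,\rho)=(\sigma_j,\rho_j)$ on layer $j$.

The claim process $Y^{(n)}$ follows $Y_j$ while $Y^{(n)}/n$ is in layer $j$. The workload $V^{(n)}$ follows the same rule on $[0,nK]$, except that jumps are truncated at the boundaries and the drift is switched off at $0$. In the absence of jumps it empties within a bounded time, so it has a unique stationary distribution.

\begin{theorem}\label{thm:HT}
Under Assumption~\ref{ass:HT}, the following hold as $n\to\infty$.
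\begin{itemize}
\item[(i)] If $Y^{(n)}(0)=nx$ with $x\in I$, then $Y^{(n)}(b_n\,\cdot)/n$ converges in law to the free process. The probability that $Y^{(n)}$ leaves $(0,nK)$ at the top converges to \eqref{eq:GP}.
\item[(ii)] The stationary law of $V^{(n)}/n$ converges weakly to the law with density proportional to \eqref{eq:product}.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\LL_n$ act on layer $j$ as the generator of $Y_j(b_n\,\cdot)/n$. Let $C_b^\infty$ denote the smooth functions that are bounded together with all their derivatives. Convergence in law of L\'evy processes is equivalent to convergence of their characteristics. By equicontinuity of the translates of $f$ and its derivatives, this gives $\|\LL_nf-\LL f\|_\infty\to0$ for $f\in C_b^\infty$. Lemma~\ref{lem:approx} in the appendix now yields the first claim of (i).

For the second claim, realize the convergence almost surely. If $Y$ leaves $(\eta,K+\eta)$ at the top, then for large $n$ the rescaled process leaves $I$ at the top. If $Y$ leaves $(-\eta,K-\eta)$ at the bottom, then for large $n$ it leaves $I$ at the bottom. By \eqref{eq:MK}, $\mu_x$ depends weakly continuously on the endpoints of the interval, and it has no atom at $x$. As $\eta\downarrow0$, the probabilities of these two events therefore tend to $h(x)$ and $1-h(x)$.

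For (ii), let $p_n$ be the stationary law of $V^{(n)}/n$. Pass to a subsequence along which its restriction to each layer converges weakly, and let $p$ be the limit of $p_n$. Then $\langle p_n,\LL_nf\rangle\to\langle p,\widetilde\LL f\rangle$ for $f\in C_b^\infty$. Here $\widetilde\LL$ equals $\LL$ except at the thresholds, where it is a convex combination of the two adjacent generators. By \eqref{eq:symbol}, $\widetilde\LL$ is again of the form \eqref{eq:gen} and satisfies Assumption~\ref{ass}, possibly with a smaller $\varepsilon$. Its functions $e_0$ and $e_K$ are almost everywhere those of $\LL$.

For $f\in\DD$, stationarity gives $\langle p_n,\LL_nf\rangle=0$, so $\langle p,\widetilde\LL f\rangle=0$. Next let $f\in C_b^\infty$ be non-decreasing, and constant on $[K/2,\infty)$. The boundary rules can only increase $f$. Thus $\langle p_n,\LL_nf\rangle\le0$, and $\langle p,\widetilde\LL f\rangle\le0$. By mollification this extends, for $0<\eta\le K$, to $f(y)=\phi((y+\eta)_+^\gamma)$, where $\phi$ is smooth, non-decreasing, equal to the identity near $0$, and constant beyond $(K/4)^\gamma$.

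The difference between this $f$ and $(\cdot+\eta)_+^\gamma$ is a translate of a fixed smooth function that grows like $y^\gamma$. Hence \eqref{eq:power} shows that $\int(y+\eta)^{\gamma-\alpha}p(\dd y)$ stays bounded as $\eta\downarrow0$. It follows that $p(\{0\})=0$. The same argument with non-increasing functions gives $p(\{K\})=0$.

Proposition~\ref{prop:main} now applies to $m=p$ with $\lambda=0$, and $\Lambda_K1=0$. Therefore $p$ is a multiple of $e_0+e_K$, whatever the subsequence.
\end{proof}

\section{Concluding Remarks}\label{sec:disc}

For strictly stable input of fixed index, the level dependence of the skewness enters the exit problem and the stationary workload only through the function $M$ in \eqref{eq:Mw}. Each additional threshold contributes one factor to $M$. The results complement those of \cite{BMRS}, which are exact for general upward jumps at one threshold. If $\alpha>1$ and every regime has upward jumps only, then $\rho$ is constant and our free process is a time-changed stable process.

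The method uses stability in an essential way. The kernel $k$ has to be the same at all levels, and its jumps in \eqref{eq:outside} must have constant phase. For this reason we do not cover a level-dependent index, or an added drift when $\alpha\ne1$. At a positive rate $\beta$, our results involve the inverse of the explicit operator $\Id+\beta G$, for which we have no closed form.

\appendix

\section{Existence proofs}

\subsection{Two lemmas on limits}
In this appendix $U_n$ and $U$ denote the laws of $Z_n(T_1)$ and $Z(T_1)$, for the processes $Z_n$ and $Z$ at hand. If $Z_n\Rightarrow Z$ in the Skorokhod space, then $U_n\to U$ weakly.

\begin{lemma}\label{lem:closure}
Let $Z_n\Rightarrow Z$, let $f$ be bounded and continuous, and suppose that $f(Z_n(t))-\int_0^tg_n(Z_n(s))\,\dd s$ are martingales, with $g_n$ uniformly bounded. Let $g$ be bounded and Borel, and assume one of the following:
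\begin{itemize}
\item[(a)] $g_n\to g$ almost everywhere, and the $U_n$ have locally uniformly integrable densities;
\item[(b)] $g_n\to g$ uniformly, and $g$ is continuous $U$-almost everywhere.
\end{itemize}
Then $f(Z(t))-\int_0^tg(Z(s))\,\dd s$ is a martingale.
\end{lemma}

\begin{proof}
For each $\eta>0$ there is a bounded continuous $\tilde g$ with
\[
\int|g-\tilde g|\,\dd U\le\eta,\qquad\limsup_n\int|g_n-\tilde g|\,\dd U_n\le\eta.
\]
In case (a), $U$ is absolutely continuous, and this follows from tightness and the theorems of Egorov and Lusin. In case (b), the first bound implies the second by weak convergence. Replacing $g_n$ and $g$ by $\tilde g$ changes the martingale identities up to time $t$ by $O(e^t\eta)$. With $\tilde g$ they pass to the limit at all times that are not fixed discontinuities of $Z$. Let $\eta\downarrow0$ and use right-continuity.
\end{proof}

The next estimate uses the superharmonic function familiar from the proof of M.~Riesz's conjugate function theorem in \cite{PIC}. We write $\widehat\nu(\xi):=\int e^{i\xi y}\nu(\dd y)$.

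\begin{lemma}\label{lem:density}
Let $U$ be a probability measure, and let $\nu$ be a complex measure with values in $\Sigma$ such that $cU(B)\le|\nu(B)|\le CU(B)$ for all Borel sets $B$. Suppose that, for some $x$,
\begin{equation}\label{eq:fourier}
\widehat U(\xi)-e^{i\xi x}=-(i\xi)^\alpha\,\widehat\nu(\xi),\qquad\xi>0.
\end{equation}
Then $U$ has a density, and $\int U(y)^p(1+y^2)^{-1}\dd y\le C$ for some $p=p(\alpha,\varepsilon)>1$.
\end{lemma}

\begin{proof}
Choose $p\in(1,2)$ with $p\kappa<1$ and $p(1-\alpha/2)<1$. Define $F$ from $\nu$ as in the proof of Proposition~\ref{prop:main}. The measure $\chi:=\nu+i^{-\alpha}(\delta_x-U)$ has norm at most $C$, and $\widehat\chi(\xi)=(1+\xi^\alpha)\widehat\nu(\xi)$ for $\xi>0$. Hence, for $\Im z<0$,
\[
F(z)=-\frac1{2\pi}\int_0^\infty e^{-i\xi z}\,\widehat\nu(\xi)\,\dd\xi=-\frac1{2\pi}\int\chi(\dd y)\int_0^\infty\frac{e^{i\xi(y-z)}}{1+\xi^\alpha}\,\dd\xi.
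\]
Split the inner integral at $\xi=1/|y-z|$ and integrate by parts in the tail. Since $1+\xi^\alpha\ge\xi^{\alpha/2}$, its modulus is at most $C|y-z|^{\alpha/2-1}$. Let $\omega(\dd y):=\dd y/(\pi(1+y^2))$. Minkowski's inequality gives $\int|F(y-i\eta)|^p\omega(\dd y)\le C$ for all $\eta>0$.

Multiply $\nu$ and $F$ by a unimodular constant so that $\Sigma=\{|\arg\zeta|\le\pi\kappa/2\}$. The function $\phi(\zeta):=\Re(\zeta^p)$ is superharmonic on $\mathbb C$: near the negative half-line it is the minimum of two harmonic functions, because $\sin(\pi p)<0$. It is positive on $\Sigma\setminus\{0\}$. By homogeneity there are constants $C_1,C_2>0$ with
\[
|\zeta|^p\le C_1\phi(\zeta)+C_2\operatorname{dist}(\zeta,\Sigma)^p,\qquad\zeta\in\mathbb C.
\]
The Poisson integral $F(y+i\eta)-F(y-i\eta)$ lies in $\Sigma$, so $\operatorname{dist}(F(y+i\eta),\Sigma)\le|F(y-i\eta)|$. Since $F(\cdot+i\eta)$ is bounded and analytic on $\HH$, and $\omega$ is harmonic measure at $i$, we obtain
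\[
\int|F(y+i\eta)|^p\,\omega(\dd y)\le C_1\phi\big(F(i+i\eta)\big)+C\le C.
\]
The Poisson integrals of $\nu$ are thus bounded in $L^p(\omega)$. Hence $\nu$, and with it $U$, has a density of norm at most $C$ in that space.
\end{proof}

\subsection{The free process}\label{app:free}

\begin{lemma}\label{lem:approx}
Suppose that $\sigma$ and $\rho$ are continuous almost everywhere. Let $Z_n$ be c\`adl\`ag processes started at $x$. Assume that, for every $f\in C_b^\infty$, the process $f(Z_n(t))-\int_0^t\LL_nf(Z_n(s))\,\dd s$ is a martingale and $\|\LL_nf-\LL f\|_\infty\to0$. Then $(Z_n)$ is tight and every limit point is a free process. By uniqueness, $Z_n$ converges in law.
\end{lemma}

\begin{proof}
Compact containment follows as in Lemma~\ref{lem:apriori}(i), and tightness from (F3). Take a subsequence along which $Z_n\Rightarrow Z$ and $\sigma e^{-i\pi\alpha\rho}U_n$ converges weakly to a measure $\nu$. Since $\Sigma$ is closed, convex and of opening less than $\pi$, the limit takes values in $\Sigma$ and satisfies $cU(B)\le|\nu(B)|\le CU(B)$. The martingale property for $f=e^{i\xi\,\cdot}$, together with \eqref{eq:symbol}, gives \eqref{eq:fourier} in the limit. By Lemma~\ref{lem:density}, $U$ is absolutely continuous, so Lemma~\ref{lem:closure}(b) applies.
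\end{proof}

Suppose first that the coefficients are continuous. Let $Z_n$ jump at rate $n$, with a jump from $y$ distributed as the stable process with parameters $\sigma(y),\rho(y)$ at time $1/n$. Then $\|\LL_nf-\LL f\|_\infty\le C\|f\|_{C^4}/n$, and Lemma~\ref{lem:approx} provides a free process.

For Borel coefficients, mollification gives continuous $(\sigma_n,\rho_n)$ that converge almost everywhere to $(\sigma,\rho)$ and satisfy Assumption~\ref{ass} with the same $\varepsilon$. The corresponding free processes $Z_n$ are tight by Lemma~\ref{lem:apriori}(i) and (F3). Lemma~\ref{lem:density}, applied to $U_n$ and $\sigma_ne^{-i\pi\alpha\rho_n}U_n$, shows that the $U_n$ are locally uniformly integrable. By Lemma~\ref{lem:closure}(a), every limit point is a free process for $(\sigma,\rho)$. \hfill$\square$

\subsection{The workload process}\label{app:work}
Let $\eta_n\downarrow0$. Let $Z_n$ follow the free process from $x$, and restart it at $\eta_n$ or at $K-\eta_n$ whenever it leaves $I$ at the bottom or at the top, respectively. If $x\in\{0,K\}$, the first restart is at time $0$. For $f\in\DD$ and large $n$, a restart does not change the value of $f$. Hence $f(Z_n(t))-\int_0^t\LL f(Z_n(s))\,\dd s$ is a martingale. Since $\DD$ is a dense algebra in $C[0,K]$, the sequence is tight by (F3).

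Let $a_n$ and $a_n'$ be the expected numbers of restarts of the two kinds before $T_1$. Then $U_n=G_1(x,\cdot)+a_nG_1(\eta_n,\cdot)+a_n'G_1(K-\eta_n,\cdot)$, and \eqref{eq:res} gives
\[
U_n\le U_n(\Id+G)=G(x,\cdot)+a_nG(\eta_n,\cdot)+a_n'G(K-\eta_n,\cdot).
\]
The total mass of the right-hand side is at most $1+\|G\|$. By Lemma~\ref{lem:entrance}, the sequences $a_nh(\eta_n)$ and $a_n'(1-h(K-\eta_n))$ are therefore bounded, and the right-hand side is uniformly integrable. For any limit point $Z$, the measure $U$ is thus absolutely continuous, so $Z$ spends no time in $\{0,K\}$. By Lemma~\ref{lem:closure}(a), $Z$ is a workload process. \hfill$\square$

\end{document}
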